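\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SG}{\mathrm{SG}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Minimax Rates for Shape-Constrained Concurrent Regression with Noisy Functional Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants, the minimax risk for a shape-constrained coefficient function in the functional linear concurrent model when both curves may be measured with error. The $n$ subjects are observed on a common regular grid of $m$ points, with $m$ large and $n\ge C\log m$, and the loss is mean squared error on the grid. The covariate and the error process are independent and sub-Gaussian, with Mat\'ern-type smoothness exactly $b$ and at least $a$, respectively. The measurement errors are sub-Gaussian and independent over time, and may have unknown time-varying variances and cross-correlations. The risk is of smaller order than $1/n$ if and only if $b\le a+1/2$ and $m/n^{1/(2s)}\to\infty$, where $s=1$ for bounded monotone and $s=2$ for bounded convex coefficients. Noise in the covariate does not move this threshold. It can slow the rate when $a<b<a+1/2$ and leaves the rate unchanged otherwise. An instrumental variable estimator attains the rate. It is tuned using $a$, $b$ and bounds on the scales of the processes and the noise, and it requires no estimate of a covariance function. Constrained least squares that ignores the within-curve dependence cannot improve on $1/n$.
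\end{abstract}

\section{Introduction}

The functional linear concurrent model (FLCM) relates a response curve to the current value of a covariate curve through a coefficient function $\beta(t)$ \citep{rs}. Two kinds of side information are commonly used to estimate $\beta$. The first is its shape, such as monotonicity or convexity. The second is the dependence of the errors within a curve, which is exploited by pre-whitening. \citet{ghosal} combine the two on a Bernstein polynomial sieve and report large gains in their FLCM simulations. They prove consistency for an exactly observed covariate, and suggest denoising the covariate first when it is measured with error. \citet{durban} give a conic spline formulation of such constraints. This work leaves open how accurately $\beta$ can be estimated, and how much of the gain survives measurement error.

The familiar theory suggests that pre-whitening improves only constants. This is the type of gain known for clusters of bounded size \citep{wang}. For densely sampled curves, the usual risk bounds contain a term $1/n$ that further sampling within curves does not reduce \citep{hwz}, and for a mean function this term is unavoidable \citep{cy}. Measurement error adds a difficulty. Whitening acts like differencing, and differencing magnifies the attenuation caused by a noisy covariate \citep{gh}. Smoothing the covariate removes the fine-scale variation that whitening was meant to use.

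In this article we find the minimax rate for the shape-constrained FLCM on a regular grid, for every level of covariate noise from zero to order one. We assume sub-Gaussian processes with Mat\'ern-type covariance bounds and measurement errors that are independent over time. If the covariate is less than half a derivative smoother than the error process, the term $1/n$ is reduced by a power of the number of points per curve. This remains true with a noisy covariate, although the power can change. The lower bound holds when all covariances are known, while the upper bound needs only their orders of magnitude. The estimator reweights the subjects on each short time interval to form a synthetic subject whose covariate resembles a prescribed polynomial there. This gives nearly unbiased, well-conditioned linear equations for $\beta$, which are solved under the shape constraint.

The closest earlier results come from spatial statistics. For a constant slope and a single realization, \citet{bw} relate the consistency of generalized least squares to the Cameron--Martin space of the error. \citet{ds} identify the half-derivative threshold for consistent estimation of a constant slope on the line. They show by local averaging and differencing that it persists under measurement error, and they allow confounding, which we do not. The threshold itself is therefore known in that setting. Our contribution is the sharp rate, jointly in the numbers of curves and of sampling points, for a coefficient function. For Brownian-type processes our effective sample size per curve reduces to the $\sqrt m$ known from noisy high-frequency data \citep{gj,msh,br}. \citet{lr} obtain rates in terms of $nm$ for time-varying covariates in a model with functional random effects, and \citet{klo} use covariate roughness to separate concurrent from historical effects. We borrow the use of other time points to correct for measurement error from \citet{gh} and \citet{sm}, and estimation through a monotone variational inequality from \citet{jn}.

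Section 2 gives the model, the estimator and the main theorem. Section 3 works out the rate in three scenarios, and Section 4 discusses limitations. The proofs are in Appendices A--D.

\section{Methodology}

\subsection{Modeling Framework}

For $i=1,\dots,n$ and $t_j=j/m$, $j=1,\dots,m$, we observe
\begin{equation}\label{model}
Y_{ij}=\beta_0(t_j)+\beta(t_j)X_i(t_j)+V_i(t_j)+w_{ij},\qquad U_{ij}=X_i(t_j)+u_{ij}.
\end{equation}
Here $V_i$ is an error process and $u_{ij},w_{ij}$ are measurement errors. The intercept $\beta_0$ and the mean of $X$ are arbitrary. We identify a function with its vector of grid values and multiply vectors pointwise. We write $|f|$ for the Euclidean norm, $|f|_1$ for the $\ell_1$ norm and $\|f\|^2=|f|^2/m$. The loss is $\|\hat\beta-\beta\|^2$.

Smoothness is measured against the Mat\'ern covariance matrices
\[
(K_\nu)_{jk}=\int_{\mathbb R}e^{\mathrm i\omega(t_j-t_k)}(1+\omega^2)^{-\nu-1/2}\,d\omega,\qquad \nu>0 .
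\]
For example, $\nu=1/2$ gives the Ornstein--Uhlenbeck process. We write $Z\in\SG(\Gamma)$ if $\E\exp(f^TZ)\le\exp(f^T\Gamma f/2)$ for all $f$. Fix $a,b>0$, $s\ge1$ and $\kappa,M\ge1$, and let $\tau\in[0,1]$. The conditions on the data are as follows.

\begin{enumerate}[label=(H\arabic*)]
\item The subjects are i.i.d. Within a subject, $X$, $V$ and the $m$ pairs $(u_j,w_j)$ are mutually independent.
\item $X-\E X\in\SG(\kappa K_b)$ and $\operatorname{cov}(X)\succeq\kappa^{-1}K_b$.
\item $V\in\SG(\kappa K_a)$.
\item $u_j\in\SG(\kappa\tau^2)$ and $w_j\in\SG(\kappa)$ for every $j$.
\end{enumerate}
Neither stationarity nor normality is required. The errors $u_j$ and $w_j$ may be dependent, and their joint law may change arbitrarily with $j$. The case $\tau=0$ is that of an exactly observed covariate.

The coefficient $\beta$ lies in a known class $\F$ of functions on $[0,1]$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals one on $[1/4,3/4]$.

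\begin{enumerate}[label=(H\arabic*),start=5]
\item $\F$ is convex and its grid values form a closed set. Its members have supremum norm and total variation at most $M$. For every $x>0$, it is covered by at most $\exp(Mx^{-1/s})$ balls of $\|\cdot\|$-radius $x$.
\item There is $f_0$ such that $f_0(t)+\rho\sum_{k=1}^J\theta_k\varphi(Jt-k+1)$ belongs to $\F$ for all $J\ge1$, $\theta\in\{0,1\}^J$ and $0\le\rho\le J^{-s}/M$.
\end{enumerate}

\noindent\textit{Remark 1:} For $M$ large enough, the non-decreasing functions bounded by one satisfy (H5) and (H6) with $s=1$ \citep[Theorem 2.7.5]{vw}. The convex functions bounded by one satisfy them with $s=2$, by the entropy bound of \citet{gs} applied to piecewise linear interpolants. So do the bounded functions that are both non-decreasing and concave. In each case, take for $f_0$ a polynomial that satisfies the constraints strictly.

\medskip
Two quantities govern the problem. The first is the length
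\[
\delta_*=\max\big\{m^{-1/(2a+1)},\ (\tau^2/m)^{1/(2b+1)}\big\}.
\]
Below the first of these two scales, the noise $w$ dominates the local variation of $V$. Below the second, $u$ dominates that of $X$. The other quantity is
\begin{equation}\label{Lambda}
\Lambda=\begin{cases}\delta_*^{-(2a+1-2b)},& b<a+1/2,\\ \log m,& b=a+1/2,\\ 1,& b>a+1/2.\end{cases}
\end{equation}
It measures the information in one subject about slowly varying changes in $\beta$. For $m\ge3$ we have $1\le\Lambda\le m$.

\subsection{Shape Constrained Estimation with a Noisy Covariate}

We begin with two reductions. First, replace the subjects by the differences of disjoint pairs, divided by $\sqrt2$. This halves $n$, preserves (H1)--(H4), and makes $\beta_0=0$ and $\E X=0$. Second, we may take $m$ to be a power of two. Otherwise we treat the first and the last $2^{\lfloor\log_2m\rfloor}$ points separately. This rescales time by a factor of at most two and changes only the constants in (H2)--(H5).

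Let $T$ and $T'$ be the even and the odd grid points. We estimate $\beta$ on $T$, using the values of $U$ on $T'$ as instruments. We then exchange the roles of $T$ and $T'$, join the estimates and project the result onto $\F$ in the norm $\|\cdot\|$. The projection does not increase the loss. In the rest of this subsection and in Appendix B, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ denote the averaged inner product and norm on $T$.

A \emph{cell} of dyadic length $\ell\ge2/m$ is an interval $((k-1)\ell,k\ell]\subset(0,1]$. For a cell $I$, let $\ip{\cdot}{\cdot}_I$ and $\ip{\cdot}{\cdot}'_I$ denote the averaged inner products on $T\cap I$ and $T'\cap I$. For weights $\zeta\in\mathbb R^n$, write $U^\zeta=\sum_i\zeta_iU_i$, and likewise for the other curves.

Let $r$ be the smallest integer exceeding $\max(a,b)+1/2$. Let $D\ge1$ be a large constant and $\lambda\le1$ a small positive one, both depending only on $a,b,\kappa$. Suppose first that $b<a+1/2$. Let $\Delta$, $\delta$ and $\gamma$ be the smallest dyadic lengths with
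\[
\Delta\ge\Lambda^{-1/(2a+1)},\qquad \delta\ge D\delta_*,\qquad \gamma\ge\max\Big\{\frac2m,\ \frac{\tau^2}{nm\delta^{2b}}\Big\}.
\]
As $m\to\infty$, uniformly in $\tau$ and $n$,
\begin{equation}\label{scales}
\Delta\to0,\qquad \delta/\Delta\to0,\qquad m\delta\to\infty,
\end{equation}
and eventually $\gamma\le\delta$. Let $P$ be the orthogonal projection of $\mathbb R^T$ onto the vectors that are polynomials of degree less than $r$ on each cell of length $\Delta$. Let $S$ be the projection that averages over cells of length $\gamma$.

\medskip\noindent\textbf{Step 1}\\
On each cell $Q$ of length $\Delta$, let $\xi=\xi_Q$ be the weight vector of smallest norm with $\ip{1}{U^\xi}'_Q=1$. Join the pieces over all cells to obtain vectors $U^\xi,Y^\xi$ on $T$. This synthetic subject has a covariate close to one. Hence $Y^\xi$ is informative about $\beta$ except in the range of $P$, where most of $V^\xi$ lies.

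\medskip\noindent\textbf{Step 2}\\
On each cell $I$ of length $\delta$, let $\pi_0,\dots,\pi_r$ be polynomials of degrees $0,\dots,r$ that are orthonormal for $\ip{\cdot}{\cdot}'_I$. Let $\zeta=\zeta_I$ be the weight vector of smallest norm with
\begin{equation}\label{zeta}
\ip{\pi_k}{U^\zeta}'_I=0\quad(k<r),\qquad \ip{\pi_r}{U^\zeta}'_I=1 .
\end{equation}
Let $\psi=\psi_I$ be the translate of $\pi_r$ from $T'\cap I$ to $T\cap I$, extended by zero, and put $k_I=S(\psi U^\zeta)$. Define a vector $y$ and an operator $B$ by
\[
y=\ip{\psi}{Y^\zeta}_I,\qquad Bf=\ip{k_I}{f}_I\qquad\text{on }T\cap I .
\]
The contrast $\psi$ removes the local polynomial part of $V$, as whitening would. The constraints \eqref{zeta} keep $\psi X^\zeta$ bounded, so that $y$ is a noisy local average of $\beta$.

\medskip\noindent\textbf{Step 3}\\
Combine the two sets of equations by putting
\[
Z=(\Id-P)Y^\xi+\lambda Py,\qquad Af=(\Id-P)(U^\xi f)+\lambda PBf .
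\]
Let $\F_T$ be the restriction of $\F$ to $T$. Define $\hat\beta\in\F_T$ by
\begin{equation}\label{VI}
\ip{Z-A\hat\beta}{f-\hat\beta}\le0\qquad\text{for all }f\in\F_T .
\end{equation}
Suppose that $A+A^T$ is positive definite. Then for small $\epsilon>0$, the map that sends $f$ to the projection of $f+\epsilon(Z-Af)$ onto $\F_T$ is a contraction, and its fixed point is the unique solution of \eqref{VI}. For monotone or convex $\beta$, each iteration is one bounded isotonic or convex regression. If some weights do not exist, or if $A+A^T$ is not positive definite, we return a fixed member of $\F_T$.

\medskip
When $b=a+1/2$, we perform Step 2 for every dyadic $\delta\in[D\delta_*,\delta_*^{1/2}]$, each with its own $\gamma$, and average the resulting $y$ and $B$. When $b>a+1/2$, we omit Step 2 and take $P=0$ and $\Delta\asymp m^{-1/2}$.

\subsection{Minimax Optimality}

Put
\begin{equation}\label{rate}
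R_{n,m}=\min\Big\{\frac1n\,\Lambda^{-\frac{2a}{2a+1}},\ (n\Lambda)^{-\frac{2s}{2s+1}}\Big\}+\min\Big\{\frac1n,\ (nm)^{-\frac{2s}{2s+1}}\Big\}.
\end{equation}

\begin{theorem}\label{main}
Consider model \eqref{model}, and let $\F$ satisfy (H5) and (H6). There are constants $c,C>0$, depending only on $a,b,s,\kappa,M$, such that for all $\tau\in[0,1]$, $m\ge C$ and $n\ge C\log m$,
\[
cR_{n,m}\le\inf_{\tilde\beta}\,\sup\,\E\|\tilde\beta-\beta\|^2\le\sup\,\E\|\hat\beta-\beta\|^2\le CR_{n,m}.
\]
The infimum is over all estimators, and $\hat\beta$ is the estimator of Section 2.2. The suprema are over $\beta\in\F$, all intercepts and all laws satisfying (H1)--(H4). The lower bound holds already in the Gaussian model with $\beta_0=0$ and independent
\begin{equation}\label{gauss}
X\sim N(0,K_b),\quad V\sim N(0,K_a),\quad u\sim N(0,\tau^2\Id),\quad w\sim N(0,\Id).
\end{equation}
\end{theorem}

\noindent\textbf{Proof:} Appendix B proves the upper bound and Appendix C the lower bound.

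\medskip\noindent\textit{Remark 2:} Along any sequence with $n\to\infty$ that is covered by the theorem, $nR_{n,m}\to0$ if and only if
\[
b\le a+1/2\qquad\text{and}\qquad m/n^{1/(2s)}\to\infty .
\]
This condition does not involve $\tau$. Indeed $\Lambda$ depends on $\tau$ only when $a<b<a+1/2$. In that range it falls from $m^{(2a+1-2b)/(2a+1)}$ at $\tau=0$ to $m^{(2a+1-2b)/(2b+1)}$ at $\tau=1$.

\medskip
The next result shows that the gain is lost if the restriction on $\beta$ is dropped, or if the within-curve dependence is ignored.

\begin{proposition}\label{both}
Consider the Gaussian model \eqref{gauss} with $\tau=0$, $\beta_0=0$ and $m\ge4$.
\begin{enumerate}[label=(\roman*)]
\item Over all functions bounded by one, the minimax risk is at least $c/n$.
\item Let $\F$ be convex with closed set of grid values, and suppose that it contains $\beta+c_0$ and $\beta-c_0$ for a constant $c_0>0$. Then the minimizer $\tilde\beta$ of $\sum_{i,j}\{Y_{ij}-X_i(t_j)f(t_j)\}^2$ over $\F$ satisfies $\E\|\tilde\beta-\beta\|^2\ge c/n$.
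\end{enumerate}
Here $c>0$ depends only on $a,b$ and, in (ii), on $c_0$.
\end{proposition}

\noindent\textbf{Proof:} See Appendix D.

\medskip\noindent\textit{Remark 3:} If the grid values of $\hat\beta$ are extended to a step function, the variation bound in (H5) gives $\int_0^1(\hat\beta-\beta)^2\le2\|\hat\beta-\beta\|^2+2M^2/m$. Under the conditions of Theorem \ref{main}, the integrated mean squared error is therefore also $o(1/n)$ when $b\le a+1/2$ and $m/n\to\infty$.

\section{Rates under Specific Scenarios}

The following rates are read off from Theorem \ref{main} and hold under its conditions.

\subsection*{Scenario A: equal roughness, monotone constraint}
Let $a=b=1/2$ and $s=1$. Then $\Lambda=\sqrt m$ for every $\tau$, and there are four regimes.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
\hline
Grid size & $m\le n^{1/2}$ & $n^{1/2}\le m\le n^{4/5}$ & $n^{4/5}\le m\le n^4$ & $m\ge n^4$\\ \hline
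Minimax risk & $n^{-1}$ & $(nm)^{-2/3}$ & $n^{-1}m^{-1/4}$ & $n^{-2/3}m^{-1/3}$\\ \hline
\end{tabular}
\end{center}
The covariate therefore need not be rougher than the error for the rate $1/n$ to be beaten.

\subsection*{Scenario B: smoother covariate, convex constraint}
Let $a=1/2$, $b=3/4$, $s=2$ and $m=n$. The minimax risk is of order $n^{-9/8}$ when $\tau=0$ and $n^{-11/10}$ when $\tau=1$. Measurement error costs a power of $n$ but does not remove the gain.

\subsection*{Scenario C: smooth error process, monotone constraint}
Let $a=5/2$, $b=1/2$ and $s=1$. The first term of \eqref{rate} is at most $n^{-1}m^{-25/36}$, so the minimax risk is of order $\min\{n^{-1},(nm)^{-2/3}\}$. This is the rate of isotonic regression with $n$ independent replicates at each grid point. Neither the within-curve dependence nor the noise in the covariate affects it.

\section{Discussion}

In the setting of Theorem \ref{main}, shape constraints and within-curve dependence together can improve the rate of estimation in the FLCM. The constraint averages out the white noise, while the fine-scale variation of the covariate separates the slowly varying part of $\beta$ from the error process. Both effects remain available when the covariate is noisy.

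Several restrictions should be kept in mind. The estimator does not use $s$, but its tuning depends on $a,b,\kappa$ and $\tau$, and we have not proved adaptation to them. Its constants are not optimized, and we have not studied it numerically. It differs from the principal component whitening of \citet{ghosal}, about whose rate we make no claim. The proof uses a common regular grid, a single covariate, independence of $V$ and $X$, and measurement errors that are independent over time. The gain also relies on the concurrent relation holding at fine scales, and \citet{bw} show how badly whitened estimators can behave when it does not. Irregular designs and confounded errors are natural next problems.

\section*{Appendix A: Auxiliary Results}

Throughout, $c$ and $C$ are positive constants that may change from line to line. We use three standard facts. First, by H\"older's inequality, a sum of $k$ possibly dependent vectors $Z_l\in\SG(\Gamma_l)$ lies in $\SG(k\sum_l\Gamma_l)$. Second, by \citet{hkz}, $Z\in\SG(\Gamma)$ implies
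\begin{equation}\label{hkz}
\Pr\{|Z|^2>2\operatorname{tr}\Gamma+3x\|\Gamma\|_{\rm op}\}\le e^{-x},\qquad x>0.
\end{equation}
Third, on a cell containing more than $r$ points of $T$, the supremum of a polynomial of degree at most $r$ is at most $C$ times its root mean square over those points. The same holds for $T'$. In particular, the $\pi_k$ and $\psi$ are bounded on their cell, and the columns of $P$ have bounded $\ell_1$ norm.

For $g(t)=\int\hat g(\omega)e^{\mathrm i\omega t}d\omega$, put $N_\nu(g)^2=\int|\hat g(\omega)|^2(1+\omega^2)^{\nu+1/2}d\omega$. By the Cauchy--Schwarz inequality and its equality case,
\begin{equation}\label{dual}
f^*K_\nu f=\sup\{|f^*g|^2:N_\nu(g)\le1\},\qquad f\in\mathbb C^m .
\end{equation}
Call $f\in\mathbb R^m$ \emph{$\ell$-balanced} if $\sum_{t_j\in I}f_jp(t_j)=0$ for every cell $I$ of length $\ell$ and every polynomial $p$ of degree less than $r$. Vectors on $T$ or $T'$ are extended by zero.

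\begin{lemma}\label{matern}
\begin{enumerate}[label=(\roman*)]
\item If $f$ is $\ell$-balanced and supported on one cell of length $\ell$, then $f^TK_\nu f\le C\ell^{2\nu}|f|_1^2$ for $\nu\in\{a,b\}$.
\item If $f=\sum_\ell f_\ell$ is a sum over distinct dyadic lengths and each $f_\ell$ is $\ell$-balanced, then $f^TK_af\le Cm\sum_\ell\ell^{2a+1}|f_\ell|^2$.
\item If $f$ is supported on a cell $I$ of length $\ell$ and $p$ is a polynomial of degree at most $r$, then $(f^Tp)^2\le C\ell^{-2b}(\sup_I|p|)^2f^TK_bf$.
\item Let $f$ be as in (i) with $|f|_1\le1$, and let $\tilde f$ be its translate by one step within the grid. Then $(f-\tilde f)^TK_b(f-\tilde f)=o(\ell^{2b})$, uniformly as $m\ell\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal E_\ell(g)^2=\sum_I\inf_p\sup_I|g-p|^2$, where $I$ runs over the cells of length $\ell$ and $p$ over polynomials of degree less than $r$. For $1/2<\sigma\le r$, the fractional Bramble--Hilbert lemma \citep{dupont} and Sobolev embedding bound $\inf_p\sup_{[0,1]}|g-p|$ by $C$ times the $H^\sigma(0,1)$ seminorm of $g$. Rescaling and summing over cells gives
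\begin{equation}\label{BH}
\mathcal E_\ell(g)^2\le C\ell^{2\sigma-1}\int|\omega|^{2\sigma}|\hat g(\omega)|^2d\omega .
\end{equation}

(i) We have $|f^Tg|\le|f|_1\mathcal E_\ell(g)$. Apply \eqref{dual} and \eqref{BH} with $\sigma=\nu+1/2$.

(ii) Apply \eqref{BH} with $\sigma=r$ to the frequencies $|\omega|\le1/\ell$ of $g$, and with $\sigma=(a+1)/2$ to the others. This gives
\[
\ell^{-2a}\mathcal E_\ell(g)^2\le C\int|\omega|^{2a+1}|\hat g(\omega)|^2\min\{(\ell|\omega|)^{2r-2a-1},(\ell|\omega|)^{-a}\}\,d\omega .
\]
The minimum has a bounded sum over dyadic $\ell$, so $\sum_\ell\ell^{-2a}\mathcal E_\ell(g)^2\le CN_a(g)^2$. Also $|f_\ell^Tg|\le(m\ell)^{1/2}|f_\ell|\,\mathcal E_\ell(g)$. Now use Cauchy--Schwarz in $\ell$ and \eqref{dual}.

(iii) Multiply $p$ by a smooth cutoff at scale $\ell$ that equals one on $I$. By scaling, the product $g$ has $N_b(g)^2\le C\ell^{-2b}(\sup_I|p|)^2$. Apply \eqref{dual}.

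(iv) Taylor's formula gives $|\sum_jf_je^{\mathrm i\omega t_j}|\le\min\{1,(\ell|\omega|)^r\}$. The quadratic form is therefore at most
\[
\ell^{2b}\int\min\{4,x^2/(m\ell)^2\}\min\{1,|x|^{2r}\}|x|^{-2b-1}dx .
\]
Since $r>b$, the integral tends to zero by dominated convergence.
\end{proof}

\begin{lemma}\label{entropy}
Assume (H5). Let $\beta\in\F_T$, let $e\in\SG(v\,\Id)$ be a vector on $T$, and fix $c_1>0$. Then, with averaged inner product and norm on $T$,
\[
\E\sup_{h\in\F_T-\beta}\{\ip eh-c_1\|h\|^2\}\le C\min\{v,\ (v/m)^{2s/(2s+1)}\}.
\]
\end{lemma}

\begin{proof}
The supremum is at most $\|e\|^2/(4c_1)$, which gives the first bound. For the second, let $H(x)=\sup\{\ip eh:h\in\F_T-\beta,\ \|h\|\le x\}$. We have $\ip e{h-h'}\in\SG(2v\|h-h'\|^2/m)$. The tail form of Dudley's inequality \citep[Theorem 8.1.6]{versh} and (H5) give $\E H(x)^2\le C(v/m)x^{2-1/s}$. Put $x_k=2^k(v/m)^{s/(2s+1)}$. The supremum is at most
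\[
H(x_0)+\sum_{k\ge1}\{H(x_k)-c_1x_{k-1}^2\}_+\le H(x_0)+\sum_{k\ge1}\frac{H(x_k)^2}{4c_1x_{k-1}^2}.
\]
The expectation of the right side is at most $Cx_0^2\sum_{k\ge0}2^{-k/s}$.
\end{proof}

\section*{Appendix B: Proof of the Upper Bound}

It suffices to bound the risk on $T$. We first treat $b<a+1/2$. Let $\mathcal G$ be the $\sigma$-field generated by all $X_i$ and by the $u_{ij}$ with $t_j\in T'$. The weights are $\mathcal G$-measurable. The $V_i$ and the pairs $(u_{ij},w_{ij})$ with $t_j\in T$ are independent of $\mathcal G$.

\subsection*{The synthetic subjects}

\begin{lemma}\label{weights}
There are $D$ and $C_1\ge1$, depending only on $a,b,\kappa$, with the following property. For each fixed $\eta\in(0,1)$ and all large $m$, there are events $\Omega_2\subset\Omega_1$ with $\Omega_1\in\mathcal G$ and $\Pr(\Omega_2^c)\le Cme^{-cn}$, where $c$ may depend on $\eta$. On $\Omega_1$, all weights exist and, on every cell,
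\begin{equation}\label{O1}
|\xi|^2\le C/n,\qquad|\zeta|^2\le C/(n\delta^{2b}),\qquad\max_{T\cap I}|X^\zeta|\le C .
\end{equation}
On $\Omega_2$, in addition,
\begin{equation}\label{O2}
\max_T|U^\xi-1|\le\eta,\qquad\ip{k_I}1_I\ge1/2,\qquad\ip{k_I}{k_I}_I\le C_1^2 .
\end{equation}
\end{lemma}

\begin{proof}
We intersect at most $Cm$ events, each of which fails with probability at most $Ce^{-cn}$. By \eqref{hkz}, i.i.d.\ scalars $z_i\in\SG(v^2)$ satisfy $\sum_iz_i^2\le5nv^2$ with probability at least $1-e^{-n}$. On that event, for any weights $\zeta$, however they depend on the data,
\begin{equation}\label{CS}
|z^\zeta|\le\sqrt{5n}\,v\,|\zeta| .
\end{equation}

\emph{Fine cells.} Fix $I$, and put $x_i=(\ip{\pi_k}{X_i}'_I)_{k\le r}$ and $\tilde u_i=(\ip{\pi_k}{u_i}'_I)_{k\le r}$. Apply Lemma \ref{matern}(iii) with $p=\sum_k\theta_k\pi_k$ and with $f$ representing the functional $\ip{p}{\cdot}'_I$. Together with (H2), this gives $\operatorname{var}(\theta^Tx_i)\ge c\delta^{2b}|\theta|^2$. Condition (H2) also gives $x_i\in\SG(\kappa^2\operatorname{cov}x_i)$. The singular value bound for matrices with independent sub-Gaussian rows \citep[Theorem 4.6.1]{versh} then yields, with the required probability,
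\[
\sum_i(\theta^Tx_i)^2\ge cn\delta^{2b}|\theta|^2\qquad\text{for all }\theta\in\mathbb R^{r+1}.
\]
Each coordinate of $\tilde u_i$ lies in $\SG(C\tau^2/(m\delta))$, and $\tau^2/(m\delta)\le\delta^{2b}/D$. Hence $\sum_i|\tilde u_i|^2\le Cn\delta^{2b}/D$. For large $D$, the matrix with rows $x_i+\tilde u_i$ has smallest singular value at least $c\sqrt n\,\delta^b$. So $\zeta$ exists and $|\zeta|^2\le C/(n\delta^{2b})$, with $C$ independent of $D$.

The right side of \eqref{CS} is now at most $Cv\delta^{-b}$. We apply this bound to three kinds of functional.
\begin{itemize}
\item For $z=\ip{\pi_k}u'_I$, it combines with \eqref{zeta} to give $|\ip{\pi_k}{X^\zeta}'_I-1_{\{k=r\}}|\le CD^{-1/2}$.
\item For $z=\ip\psi X_I-\ip{\pi_r}X'_I$, Lemma \ref{matern}(iv) gives $v=o(\delta^b)$. Hence $\ip\psi{X^\zeta}_I\ge3/4$ once $D$ is fixed large enough and $m$ is large.
\item For $t\in T\cap I$, the functional $z=X(t)-\sum_{k\le r}\pi_k(t)\ip{\pi_k}X'_I$ is $\delta$-balanced and has bounded $\ell_1$ norm. Lemma \ref{matern}(i) gives $v\le C\delta^b$. Hence $|X^\zeta(t)|\le C$.
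\end{itemize}

\emph{Coarse cells.} Lemma \ref{matern}(iii) with $\ell=1$ and $p=1$ gives $\operatorname{var}\ip1X'_Q\ge c$. Also $\ip1u'_Q\in\SG(C/(m\Delta))$, and $m\Delta\to\infty$. As above, $\xi$ exists and $|\xi|^2\le C/n$. For $t\in T\cap Q$, the variable $z=X(t)-\ip1U'_Q$ has $v=o(1)$, because the Mat\'ern kernel is continuous and $\Delta\to0$. By \eqref{CS}, $|X^\xi(t)-1|\le\eta/2$ for large $m$.

All events used so far belong to $\mathcal G$. Let $\Omega_1$ be their intersection.

\emph{Noise on $T$.} Condition on $\mathcal G$ and work on $\Omega_1$. The variables $u^\xi(t)$ and $\ip\psi{u^\zeta}_I$ lie in $\SG(C/n)$, the latter because $\tau^2\le m\delta^{2b+1}$. With the required probability, they are bounded in absolute value by $\eta/2$ and $1/4$, respectively. Since $\ip{k_I}1_I=\ip\psi{U^\zeta}_I$, the first two bounds in \eqref{O2} follow.

On $T\cap I$ we have $S(\psi u^\zeta)\in\SG(C\tau^2n^{-1}\delta^{-2b}S)$, and $S$ has rank $\delta/\gamma$ there. By \eqref{hkz} with $x=n$, the mean square of this vector over $T\cap I$ is at most
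\[
\frac{C\tau^2}{nm\delta^{2b+1}}\Big(\frac\delta\gamma+n\Big)\le C,
\]
by the definitions of $\gamma$ and $\delta$. Since $\psi X^\zeta$ is bounded, the last bound in \eqref{O2} follows.
\end{proof}

\subsection*{Conditioning of the equations}

Take $\lambda=1/(4C_1^2)$ and $\eta=\lambda/16$, and work on $\Omega_2$. By \eqref{O2}, $\|Bh\|\le C_1\|h\|$ for every $h$. Write $h_0=Ph$ and $h_1=h-h_0$, and let $\bar h_0$ be the average of $h_0$ over cells of length $\delta$. Markov's inequality for polynomials gives $\|h_0-\bar h_0\|\le C(\delta/\Delta)\|h_0\|$. Moreover, $\ip{B\bar h_0}{h_0}\ge\|\bar h_0\|^2/2$ because $\ip{k_I}1_I\ge1/2$. By \eqref{scales}, $\ip{Bh_0}{h_0}\ge\|h_0\|^2/4$ for large $m$. Therefore
\begin{align}
\ip{Ah}h&=\ip{U^\xi h}{h_1}+\lambda\ip{Bh}{h_0}\notag\\
&\ge\|h_1\|^2-\eta\|h\|^2+\lambda\big(\tfrac14\|h_0\|^2-C_1\|h_0\|\|h_1\|\big)\notag\\
&\ge\tfrac12\|h_1\|^2+\tfrac\lambda8\|h_0\|^2-\eta\|h\|^2\ \ge\ \eta\|h\|^2 .\label{coercive}
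\end{align}
In particular $A+A^T$ is positive definite. Now let $h=\hat\beta-\beta$ and $e=Z-A\beta$. Taking $f=\beta$ in \eqref{VI} gives $\eta\|h\|^2\le\ip eh$. For any decomposition $e=e'+e''$, it follows that on $\Omega_2$,
\begin{equation}\label{basic}
\frac\eta2\|\hat\beta-\beta\|^2\le\frac{\|e'\|^2}\eta+\sup_{g\in\F_T-\beta}\Big\{\ip{e''}g-\frac\eta4\|g\|^2\Big\}.
\end{equation}
The operator $A$ and the vector $e$ are dependent, since both involve $u$. This does not matter, because $A$ enters only through \eqref{coercive}.

\subsection*{The error terms}

By \eqref{model} and the symmetry of $S$, we have $e=e_1+e_2+e_3+e_4$ with
\[
e_1=(\Id-P)(w^\xi-\beta u^\xi),\quad e_2=(\Id-P)V^\xi,\quad e_3=\lambda P\varepsilon,\quad e_4=\lambda Pd ,
\]
where on each cell $I$ of length $\delta$,
\[
\varepsilon=\ip\psi{V^\zeta+w^\zeta-(S\beta)u^\zeta}_I,\qquad d=\ip{\psi X^\zeta}{\beta-S\beta}_I .
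\]
The following bounds are conditional on $\mathcal G$ and hold on $\Omega_1$. Recall that $\Delta^{2a+1}\asymp\delta^{2a+1-2b}\asymp1/\Lambda$ and $m\delta^{2a+1}\ge1$.

\emph{The term $e_1$.} The coordinates of $w^\xi-\beta u^\xi$ are independent and lie in $\SG(C/n)$. Hence
\begin{equation}\label{e1}
e_1\in\SG(Cn^{-1}\Id).
\end{equation}

\emph{The term $e_2$.} For $f\in\mathbb R^T$ we have $f^Te_2=\sum_ig_i^TV_i$, where $g_i=\sum_Q\xi_{Q,i}1_Q(\Id-P)f$. Each $g_i$ is $\Delta$-balanced, and $\sum_i|g_i|^2\le C|f|^2/n$. We apply Lemma \ref{matern}(ii) for general $f$ and Lemma \ref{matern}(i) for coordinate vectors $f$. This gives
\begin{equation}\label{e2}
e_2\in\SG\Big(\frac{Cm}{n\Lambda}\Id\Big),\qquad\E(\|e_2\|^2\mid\mathcal G)\le\frac{C\Delta^{2a}}n .
\end{equation}

\emph{The term $e_3$.} Let $\bar f_I$ be the mean of $f$ on $T\cap I$. Then
\[
f^T\varepsilon=\sum_ig_i^T\{V_i+w_i-(S\beta)u_i\},\qquad g_i=\sum_I\bar f_I\,\zeta_{I,i}\,\psi_I .
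\]
Each $g_i$ is $\delta$-balanced, and \eqref{O1} gives
\begin{equation}\label{gi}
\sum_i|g_i|^2\le C|f|^2/(n\delta^{2b}).
\end{equation}
By Lemma \ref{matern}(ii), $\varepsilon\in\SG(v\,\Id)$ with $v=C(m\delta^{2a+1}+1)/(n\delta^{2b})\le Cm/(n\Lambda)$. Since $P$ has rank $r/\Delta$,
\begin{equation}\label{e3}
e_3\in\SG\Big(\frac{Cm}{n\Lambda}P\Big),\qquad\E(\|e_3\|^2\mid\mathcal G)\le\frac C{n\Lambda\Delta}\le\frac{C\Delta^{2a}}n .
\end{equation}

\emph{The term $e_4$.} If $\gamma=2/m$, then $S=\Id$ and $d=0$. Otherwise $\gamma\le2/(nm\delta^{2b})$. The oscillations of $\beta$ over the cells of length $\gamma$ sum to at most $M$, so $\|\beta-S\beta\|^2\le M^2\gamma$. In either case, \eqref{O1} gives
\begin{equation}\label{e4}
\|e_4\|^2\le\|d\|^2\le\frac C{nm\delta^{2b}}\le\frac C{n\Lambda}.
\end{equation}

\subsection*{Completion of the proof}

The right side of \eqref{basic} is nonnegative, so its expectation over $\Omega_2$ is at most its expectation over $\Omega_1$. We apply Lemma \ref{entropy} conditionally on $\mathcal G$ in two ways.

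First take $e'=e_4$ and $e''=e_1+e_2+e_3$. Since $\Lambda\le m$, \eqref{e1}--\eqref{e3} give $e''\in\SG(Cm(n\Lambda)^{-1}\Id)$. Hence
\[
\E\|\hat\beta-\beta\|^21_{\Omega_2}\le C(n\Lambda)^{-2s/(2s+1)} .
\]
Next take $e'=e_2+e_3+e_4$ and $e''=e_1$. This gives
\[
\E\|\hat\beta-\beta\|^21_{\Omega_2}\le Cn^{-1}\Lambda^{-2a/(2a+1)}+C\min\{n^{-1},(nm)^{-2s/(2s+1)}\}.
\]
The smaller of the two bounds is at most $CR_{n,m}$. Off $\Omega_2$ the loss is at most $4M^2$. When $n\ge C\log m$, we have $\Pr(\Omega_2^c)\le C/(nm)\le CR_{n,m}$. This proves the upper bound for $b<a+1/2$.

\emph{The case $b=a+1/2$.} There are $L\asymp\log m=\Lambda$ scales $\delta$, and \eqref{scales} holds uniformly over them. Lemma \ref{weights} holds for all of them at once, with failure probability $CLme^{-cn}$. The two bounds on $B$ used in \eqref{coercive} are preserved by averaging. In the analysis of $e_3$, the vector $g_i$ becomes $L^{-1}\sum_\delta g_{i,\delta}$, and each scale satisfies \eqref{gi}. Since $2b=2a+1$, Lemma \ref{matern}(ii) gives
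\[
\sum_ig_i^TK_ag_i\le Cm|f|^2/(nL).
\]
Moreover $\sum_\delta\delta^{-b}\le C\sqrt m$. The triangle inequality then gives $\sum_i|g_i|^2\le Cm|f|^2/(nL^2)$ and, for the averaged bias, $\|d\|^2\le C/(nL^2)$. Thus \eqref{e3} and the final bound in \eqref{e4} still hold, and the rest of the proof is unchanged.

\emph{The case $b>a+1/2$.} Only the coarse-cell part of Lemma \ref{weights} is needed, with $\eta=1/2$. It gives $\ip{Ah}h\ge\|h\|^2/2$ on $\Omega_2$, so $\|\hat\beta-\beta\|\le2\|e\|$. On $\Omega_1$, each coordinate of $e=V^\xi+w^\xi-\beta u^\xi$ has conditional second moment at most $C/n$. The risk is therefore at most $C/n\le CR_{n,m}$. \qed

\section*{Appendix C: Proof of the Lower Bound}

Work in the Gaussian model \eqref{gauss}, with the family in (H6) and $J\le m/4$. Two neighboring members $\beta$ and $\beta'=\beta+h$ differ by one bump $h(t)=\rho\varphi(Jt-k+1)$, and $\|h\|^2\asymp\rho^2/J$. Let $\mathrm{KL}$ be the Kullback--Leibler divergence between the corresponding laws of one subject. We shall show that
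\begin{equation}\label{KL}
\mathrm{KL}\le C\rho^2m/J\quad\text{always},\qquad\mathrm{KL}\le C\rho^2\Lambda/J\quad\text{if }J^{2a+1}\le\Lambda .
\end{equation}

Assouad's lemma \citep[Theorem 2.12]{tsy} bounds the minimax risk below by $c\rho^2$ whenever $n\,\mathrm{KL}\le1$ for all neighbors. We make the two choices
\begin{align*}
J&=\big\lfloor\min\{m/4,\ (nm)^{1/(2s+1)}\}\big\rfloor,&\rho^2&=cJ/(nm),\\
J&=\big\lfloor\min\{\Lambda^{1/(2a+1)},\ (n\Lambda)^{1/(2s+1)}\}\big\rfloor,&\rho^2&=cJ/(n\Lambda).
\end{align*}
For small $c$ and large $m$, both satisfy $1\le J\le m/4$ and $\rho\le J^{-s}/M$. They give the second and the first term of \eqref{rate}, respectively. It remains to prove \eqref{KL}.

Let $W=(K_a+\Id)^{-1}$, $h_\omega(t)=h(t)e^{\mathrm i\omega t}$ and $G(\omega)=h_\omega^*Wh_\omega$. Since $W\preceq\Id$, we have $G(\omega)\le|h|^2$. Since $W\preceq K_a^{-1}$, \eqref{dual} gives $G(\omega)\le N_a(h_\omega)^2$. By scaling,
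\begin{equation}\label{G}
G(\omega)\le C\rho^2J^{-1}\min\{m,\ (J+|\omega|)^{2a+1}\}.
\end{equation}
Write $q(\omega)=(1+\omega^2)^{-b-1/2}$.

\subsection*{Revealing the covariate}

Giving $X$ to the statistician can only increase the divergence. Hence
\[
\mathrm{KL}\le\tfrac12\E(hX)^TW(hX)=\tfrac12\int Gq .
\]
With \eqref{G}, this proves the first bound in \eqref{KL}.

Now let $J^{2a+1}\le\Lambda$. If $b>a+1/2$, then $\int(J+|\omega|)^{2a+1}q\le C$, which gives the second bound. If $b=a+1/2$, splitting the integral at $|\omega|=m^{-1/(2a+1)\cdot(-1)}$ gives $\int Gq\le C\rho^2J^{-1}(J^{2a+1}+\log m)$, as required. If $b<a+1/2$, then
\begin{equation}\label{low}
\int_{|\omega|\le1/\delta_*}Gq\le C\rho^2\Lambda/J,\qquad\int_{|\omega|>1/\delta_*}Gq\le C\rho^2m\delta_*^{2b}/J .
\end{equation}
When $\delta_*=m^{-1/(2a+1)}$, we have $m\delta_*^{2b}=\Lambda$, and \eqref{KL} follows.

\subsection*{Revealing only its low frequencies}

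In the remaining case, $b<a+1/2$ and $\delta_*=(\tau^2/m)^{1/(2b+1)}>m^{-1/(2a+1)}$. This forces $\tau>0$ and $b>a$. Split $X=X^-+X^+$ into independent Gaussian parts with frequencies $|\omega|\le1/\delta_*$ and $|\omega|>1/\delta_*$, and reveal only $X^-$. Write $K^+=\operatorname{cov}X^+$, and let $D_f$ be the diagonal matrix with entries $f(t_j)$. Given $X^-$, the vector $(U,Y)$ is Gaussian with mean $(X^-,\beta X^-)$ and covariance
\[
\Sigma_\beta=\Sigma_\circ+\begin{pmatrix}K^+&K^+D_\beta\\D_\beta K^+&D_\beta K^+D_\beta\end{pmatrix}\succeq\Sigma_\circ,\qquad\Sigma_\circ=\begin{pmatrix}\tau^2\Id&0\\0&W^{-1}\end{pmatrix}.
\]
Put $\Xi=\Sigma_{\beta'}-\Sigma_\beta$. The covariance part of the symmetrized divergence is $\frac12\operatorname{tr}(\Sigma_\beta^{-1}\Xi\Sigma_{\beta'}^{-1}\Xi)$. Both inverses are dominated by $\Sigma_\circ^{-1}$, so
\[
\mathrm{KL}\le\E(hX^-)^TW(hX^-)+\tfrac12\|\Sigma_\circ^{-1/2}\Xi\Sigma_\circ^{-1/2}\|_F^2 ,
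\]
where $\|\cdot\|_F$ is the Frobenius norm. The first term is the first integral in \eqref{low}. The nonzero blocks of $\Xi$ are $D_hK^+$, its transpose, and $D_hK^+D_{\beta'}+D_\beta K^+D_h$. Since $W\preceq\Id$, $\tau\le1$ and $\beta,\beta'$ are bounded, the second term is at most $C\tau^{-2}\|W^{1/2}D_hK^+\|_F^2$.

Write $K^+=\sum_xK^{(x)}$, where $x$ runs over $2^k/\delta_*$, $k\ge0$, and $K^{(x)}$ carries the frequencies $x<|\omega|\le2x$. The function $|\sum_jf_je^{\mathrm i\omega t_j}|^2$ has period $2\pi m$, and its integral over a period is $2\pi m|f|^2$. Hence $\|K^{(x)}\|_{\rm op}\le C(m+x)x^{-2b-1}$. Since $x\ge1/\delta_*\ge J$, \eqref{G} gives
\begin{align*}
\|W^{1/2}D_hK^{(x)}\|_F^2&\le\|K^{(x)}\|_{\rm op}\int_{x<|\omega|\le2x}Gq\\
&\le C\rho^2J^{-1}(m+x)\min\{m,x^{2a+1}\}\,x^{-4b-1}\ \le\ C\rho^2J^{-1}m\,x^{2a-4b}.
\end{align*}
As $b>a$, the square roots of these bounds form a convergent geometric series. Using $m/\tau^2=\delta_*^{-(2b+1)}$, we obtain
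\[
\tau^{-2}\|W^{1/2}D_hK^+\|_F^2\le C\rho^2J^{-1}\delta_*^{-(2b+1)}\delta_*^{4b-2a}=C\rho^2\Lambda/J .
\]
This proves \eqref{KL} and completes the proof of Theorem \ref{main}. \qed

\section*{Appendix D: Proof of Proposition \ref{both}}

(i) Use Assouad's lemma and the first bound in \eqref{KL}, with $f_0=0$, $J=\lfloor m/4\rfloor$ and $\rho^2=c/n$.

(ii) Here inner products are averages over the whole grid. Put $h=\tilde\beta-\beta$, $e=n^{-1}\sum_iX_i(V_i+w_i)$ and $g=n^{-1}\sum_iX_i^2$. Optimality of $\tilde\beta$ against $\beta+z$, for $z=\pm c_0$, gives $\ip{e-gh}{z-h}\le0$. Since $g\ge0$,
\[
c_0|\ip e1|\le\|h\|\,(\|e\|+c_0\|g\|).
\]
The last factor has bounded second moment, so $\E\|h\|^2\ge c(\E|\ip e1|)^2$. The variable $\ip e1$ is an average of $n$ i.i.d.\ centered variables with bounded fourth moment. Their variance is at least $m^{-2}\sum_{j,k}(K_a)_{jk}(K_b)_{jk}\ge c$, because Mat\'ern kernels are positive and continuous. Thus $\E\ip e1^2\ge c/n$ and $\E\ip e1^4\le C/n^2$. H\"older's inequality gives $\E|\ip e1|\ge c/\sqrt n$. \qed

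\begin{thebibliography}{99}\small

\bibitem[Bibinger and Rei{\ss}(2014)]{br} Bibinger, M. and M. Rei{\ss} (2014). Spectral estimation of covolatility from noisy observations using local weights. \emph{Scand. J. Statist.} 41, 23--50.

\bibitem[Bolin and Wallin(2024)]{bw} Bolin, D. and J. Wallin (2024). Spatial confounding under infill asymptotics. arXiv:2403.18961.

\bibitem[Cai and Yuan(2011)]{cy} Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2330--2355.

\bibitem[Datta and Stein(2025)]{ds} Datta, A. and M. L. Stein (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

\bibitem[Dupont and Scott(1980)]{dupont} Dupont, T. and R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 441--463.

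\bibitem[Durb\'an et al.(2026)]{durban} Durb\'an, M., V. Guerrero and C. Molero-R\'io (2026). A conic optimization framework for shape-constrained functional regression analysis. arXiv:2611.20825.

\bibitem[Ghosal et al.(2022)]{ghosal} Ghosal, R., S. Ghosh, J. Urbanek, J. A. Schrack and V. Zipunnikov (2022). Shape-constrained estimation in functional regression with Bernstein polynomials. arXiv:2209.04476.

\bibitem[Gloter and Jacod(2001)]{gj} Gloter, A. and J. Jacod (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5, 225--242.

\bibitem[Griliches and Hausman(1986)]{gh} Griliches, Z. and J. A. Hausman (1986). Errors in variables in panel data. \emph{J. Econometrics} 31, 93--118.

\bibitem[Guntuboyina and Sen(2013)]{gs} Guntuboyina, A. and B. Sen (2013). Covering numbers for convex functions. \emph{IEEE Trans. Inform. Theory} 59, 1957--1965.

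\bibitem[Hsu et al.(2012)]{hkz} Hsu, D., S. M. Kakade and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17, no. 52.

\bibitem[Huang et al.(2004)]{hwz} Huang, J. Z., C. O. Wu and L. Zhou (2004). Polynomial spline estimation and inference for varying coefficient models with longitudinal data. \emph{Statist. Sinica} 14, 763--788.

\bibitem[Juditsky and Nemirovski(2019)]{jn} Juditsky, A. and A. Nemirovski (2019). Signal recovery by stochastic optimization. \emph{Autom. Remote Control} 80, 1878--1893.

\bibitem[Kneip et al.(2026)]{klo} Kneip, A., D. Liebl and S. Otto (2026). Combining concurrent and historical functional linear regression. arXiv:2608.19874.

\bibitem[Law and Ritov(2021)]{lr} Law, M. and Y. Ritov (2021). High-dimensional varying coefficient models with functional random effects. arXiv:2110.06426.

\bibitem[Munk and Schmidt-Hieber(2010)]{msh} Munk, A. and J. Schmidt-Hieber (2010). Lower bounds for volatility estimation in microstructure noise models. \emph{IMS Collections} 6, 43--55.

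\bibitem[Ramsay and Silverman(2005)]{rs} Ramsay, J. O. and B. W. Silverman (2005). \emph{Functional Data Analysis}, 2nd ed. Springer.

\bibitem[\c{S}ent\"urk and M\"uller(2010)]{sm} \c{S}ent\"urk, D. and H.-G. M\"uller (2010). Functional varying coefficient models for longitudinal data. \emph{J. Amer. Statist. Assoc.} 105, 1256--1264.

\bibitem[Tsybakov(2009)]{tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Vershynin(2018)]{versh} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wang(2003)]{wang} Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. \emph{Biometrika} 90, 43--52.

\end{thebibliography}

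\end{document}
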